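\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Minimax mixed-scale density estimation\\ with many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing rates for mixed-scale density estimation assume a fixed number of variables and deteriorate with the number of cells in the contingency table. We allow any number of continuous, categorical and count variables, obtained by rounding a latent Markov random field of bounded degree. The potentials are bounded away from zero and infinity, and need to be smooth only in the coordinates that are observed continuously. Up to a factor $n^{O(1/\log\log n)}$, the minimax squared Hellinger risk is the sum, over the potentials, of the classical rates in their continuous arguments alone. Each discrete variable therefore costs $n^{-1+o(1)}$, although rounding destroys the Markov property. The extra factor cannot be removed. For categorical data we determine the order of its logarithm on every graph of bounded degree, in terms of the growth of balls. One rounding prior attains all the upper bounds without knowledge of the graph, the smoothness or the thresholds.
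\end{abstract}

\noindent\textbf{Keywords:} Adaptation; Latent Markov random field; Minimax rate; Mixed discrete and continuous; Rate of posterior contraction

\section{Introduction}

We study how accurately the joint distribution of many continuous, categorical and count measurements can be estimated. \citet{CD} model such data by rounding a latent continuous vector, and show that sufficient conditions for a posterior rate pass from the latent density to the observed one. They point out that the minimax rate for the observed density might be faster. For a fixed number of variables much is now known. \citet{Efr} treats discrete variables with bounded support, and \citet{NP} let the supports grow and show that rounded Gaussian mixtures are optimal up to logarithms. With $p_2$ binary variables these rates involve the $2^{p_2}$ cells of the table. They say nothing once $p_2$ exceeds $\log_2 n$, which is the usual situation in surveys and panel studies.

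In high dimensions it is standard to assume a sparse graph. For mixed data this has been done with parametric potentials \citep{LH} and with latent Gaussian copulas \citep{FLNZ}. For continuous data of fixed dimension, nonparametric potentials are studied by \citet{BSH}, \citet{VTA} and \citet{KKOC}, and the optimal rate is governed by the largest number of arguments of a potential. These results do not cover rounded data, because integrating the latent coordinates over their cells creates interactions of all orders. One can fall back on the rate for the latent density, but that charges a binary variable as much as a continuous one, and it gives nothing if the potentials are not smooth in the rounded coordinates.

We show that the rounded coordinates do not enter the exponent of the rate, however many there are. No smoothness is needed in them. The graph may be unknown and may have cycles, and no decay of correlations is assumed. What remains is a factor smaller than any power of $n$. For categorical data its logarithm is of order $\sqrt{\log n}$ on a chain, $(\log n)^{d/(d+1)}$ on a $d$-dimensional grid, and $\log n/\log\log n$ on a binary tree. To our knowledge, no minimax rates have been published for rounded nonparametric graphical models of growing dimension.

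Several tools are borrowed. Priors on finite nets are used by \citet{YB} and \citet{GGV}, and discretization by moment matching by \citet{GV}. We also use the sparse tensor products of \citet{Smo} and Maurey's sampling argument \citep{Pis}. A balance between the size of a region and the number of layers in it, similar to \eqref{eq:kappa} below, appears in the work of \citet{AKLV} on quantum spin chains. Hidden states that carry high-order interactions, as in our lower bound, are used for a different purpose by \citet{MR}.

The model is defined in Section 2 and the prior in Section 3. Section 4 states the results, and Section 5 specializes them to longitudinal, spatial and tree-structured data. Proofs are in the Appendix.

\section{Preliminaries and notation}

Split $V=\{1,\dots,p\}$ into a set $V_1$ of $p_1$ continuous variables and a set $V_2$ of $p_2$ discrete variables. A variable $v\in V_2$ has levels $0\le k<q_v$, where $2\le q_v\le\infty$. The observation $y$ is obtained from a latent $y^*\in[0,1]^p$ with density $f^*$ by
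\begin{equation}\label{eq:round}
y_v=y_v^*\quad(v\in V_1),\qquad y_v=k\ \text{ if }y_v^*\in A_{v,k}\quad(v\in V_2).
\end{equation}
The cells $A_{v,k}$ form an unknown Borel partition of $[0,1]$, and some may be empty. Intervals give the usual thresholding, while a single nonempty cell gives a variable that is not observed at all. Known one-to-one links for the continuous variables would not change any distance below.

Densities of $y$ are taken with respect to the product $\mu$ of Lebesgue and counting measures. We write $d_{KL}(f_0,f)=\int f_0\log(f_0/f)\,d\mu$ and $d_H^2(f_0,f)=\int(\sqrt{f_0}-\sqrt f)^2d\mu$. The $L_1$ distance is at most $2d_H$. The $\alpha$-H\"older norm of a function on $[0,1]$ is the largest of the sup norms of its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the H\"older constant of the last of these with exponent $\alpha-\lceil\alpha\rceil+1$.

Let $\E$ be a collection of nonempty subsets of $V$, called factors, which includes all singletons. We suppose that
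\[
f^*(y^*)\propto\prod_{e\in\E}\psi_e(y_e^*),
\]
and that the following conditions hold for an integer $D\ge2$.
\begin{itemize}
\item[$(i)$] Each factor has at most $D$ elements, and each variable lies in at most $D$ factors.
\item[$(ii)$] Each $\psi_e$ is a Borel function with $1/D\le\psi_e\le D$.
\item[$(iii)$] For $v\in e\cap V_1$ and all values of the other arguments, $y_v^*\mapsto\psi_e(y_e^*)$ has $\alpha_v$-H\"older norm at most $D$, where $\alpha_v\in[1/D,D]$.
\item[$(iv)$] The Lebesgue measures of the cells satisfy $\sum_{l\ge k}|A_{v,l}|\le D\exp(-k^{1/D})$ for $k\ge D$.
\end{itemize}
The last condition concerns the tails of counts and is void when $q_v\le D$. Let $\mathcal F=\mathcal F(\E,\alpha,D)$ be the resulting class of densities of $y$. For $n$ independent observations ${\bf y}_1,\dots,{\bf y}_n$ and a prior $\Pi$, put
\begin{align*}
R_n&=\inf_{\hat f}\sup_{f_0\in\mathcal F}E_{f_0}d_H^2(f_0,\hat f),\\
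R_n(\Pi)&=\sup_{f_0\in\mathcal F}E_{f_0}\int d_H^2(f_0,f)\,d\Pi(f\mid{\bf y}_1,\dots,{\bf y}_n).
\end{align*}
Since $d_H^2$ is convex, the posterior mean shows that $R_n\le R_n(\Pi)$.

Two variables are adjacent if they share a factor. For $S\subset V$, let $B(S,l)$ be the set of variables within graph distance $l$ of $S$, and let $\E(S)$ be the set of factors that meet $S$. Note that $|B(v,l)|\le D^{2l}$. Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $D$ and may change from line to line. In particular they do not depend on $p$.

\section{Rounding prior}

Following \citet{YB}, we measure the size of a class by
\begin{equation}\label{eq:eps}
\epsilon_n^2(\mathcal F)=\inf_{\mathcal N}\Big\{\frac{\log|\mathcal N|}{n}+\sup_{f_0\in\mathcal F}\min_{f\in\mathcal N}d_{KL}(f_0,f)\Big\},
\end{equation}
where $\mathcal N$ ranges over finite sets of densities. For integers $m,D\ge2$, let $\mathcal I_{m,D}$ be the set of pairs $(\E,\alpha)$ such that $\E$ satisfies $(i)$ and each $\alpha_v\in[1/D,D]$ is a multiple of $1/(Dm)$. Then $\log|\mathcal I_{m,D}|\le Cp\log(mp)$. For each pair choose a set $\mathcal N$ that attains $\epsilon_m^2(\mathcal F(\E,\alpha,D))$ to within $1/m$, and give each of its members the weight
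\begin{equation}\label{eq:prior}
\omega=\big(m^2D^2\,|\mathcal I_{m,D}|\,|\mathcal N|\big)^{-2}.
\end{equation}
Summed over all choices, $\sum\sqrt\omega<1$. Let $\Pi$ be the prior with probabilities proportional to these weights.

Fix any working thresholds that give cells of positive length. Every mixed-scale density is the rounding of a latent density that is constant within these cells in the discrete coordinates. Hence $\Pi$ is induced by a latent prior $\Pi^*$, as in \citet{CD}. It depends on the measurement scales only, and not on $n$, $\E$, $\alpha$, $D$ or the true cells.

\section{Theoretical properties}

Posterior rates for discrete priors follow from the next inequality. It is a version of results of \citet{BC}, \citet{Wal} and \citet{Zha}.

\begin{lemma}\label{lem:post}
Let a prior give $f_i$ probability proportional to $\omega_i$, where $\sum_i\sqrt{\omega_i}\le1$. For every $f_0$, the expected posterior mean of $d_H^2(f_0,f)$ is at most $\inf_i\{d_{KL}(f_0,f_i)+n^{-1}\log(1/\omega_i)\}$.
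\end{lemma}

The problem is therefore to bound \eqref{eq:eps}. \citet{CD} use the fact that rounding does not increase metric entropy. Here the latent class has infinite entropy as soon as $p_2\ge1$, so we need to find out how much of it survives rounding. Define
\[
d_e=\sum_{v\in e\cap V_1}\frac1{\alpha_v},\qquad r_n=\sum_{e\in\E}n^{-2/(2+d_e)}.
\]
Each summand is the classical squared rate for a function of the continuous arguments of $\psi_e$. It equals $1/n$ if there are none. Our main result is the following.

\begin{theorem}\label{theo:main}
For $n\ge n_0$ and all $p$, $\E$ and $\alpha$,
\[
c\min(1,r_n)\le R_n\le R_n(\Pi)\le n^{C/\log\log n}\,r_n .
\]
\end{theorem}

The proof rests on one observation. A rounded variable interacts with the variables beyond distance $L$ through about $L$ successive integral operators with bounded kernels. Each operator is merely Hilbert--Schmidt, but their product has rank $n^{O(1/L)}$ to polynomial accuracy. This lets us replace the latent variable by one with few states, except near potentials that oscillate rapidly in their continuous arguments. Such places are rare and are treated separately.

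One might expect the factor $n^{C/\log\log n}$ to be replaceable by a power of $\log n$. It is not. For categorical data the correct factor is determined by
\begin{equation}\label{eq:kappa}
\kappa_n(v)=\min_{2\le L\le\log n}\Big\{|B(v,L)|+\frac{\log n}{L}\Big\},
\end{equation}
where $L$ is an integer.

\begin{theorem}\label{theo:cat}
Suppose that $p_1=0$ and $q_v\le D$ for all $v$. For $n\ge n_0$ and all $p$ and $\E$,
\[
c\min\Big\{1,\frac1n\sum_{v\in V}e^{c\kappa_n(v)}\Big\}\le R_n\le R_n(\Pi)\le\frac{\log n}{n}\sum_{v\in V}e^{C\kappa_n(v)} .
\]
The lower bound persists if all variables are thresholded at $1/2$ and the partial derivatives of the potentials up to any fixed order $\beta$ are bounded by $D$. In that case $c$ and $n_0$ also depend on $\beta$.
\end{theorem}

Thus finite smoothness in the rounded coordinates can affect only the constants in the exponents. On a binary tree $\kappa_n(v)$ is of order $\log n/\log\log n$, so the factor in Theorem~\ref{theo:main} is optimal up to the value of $C$.

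\begin{remark}
For fixed $p$, a factor $e=V$ and $\alpha_v=\alpha$, we have $r_n\asymp n^{-2\alpha/(2\alpha+p_1)}$. This is the exponent in \citet{Efr} and in Lemma 2 of \citet{CD}.
\end{remark}

\begin{remark}
Some condition like $(ii)$ is necessary. If potentials may vanish, a latent chain can copy $p$ binary digits from each variable to the next and reveal one at each step. It then produces every distribution on $\{0,1\}^p$. Condition $(ii)$ permits strong dependence, but it excludes untruncated Gaussian interactions.
\end{remark}

The prior \eqref{eq:prior} is a theoretical construction. We make no claim about its computation, or about the rate of a Dirichlet process mixture on these classes. For categorical data there is an explicit alternative.

\begin{example}\label{ex:prior}
Give each variable finitely many hidden states, each assigned to one of its levels. Let the law of the hidden states be proportional to a product of tables of positive integers, one for each factor. Encode the factors, the states and the tables as a list $(i_1,\dots,i_m)$ of positive integers, and give it weight $\omega=\prod_j(2i_j)^{-4}$. Then $\sum\sqrt\omega\le\sum_{m\ge1}(\pi^2/24)^m<1$, and this prior also satisfies the upper bound of Theorem~\ref{theo:cat}.
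\end{example}

\section{Application to longitudinal, spatial and tree-structured data}

\subsection{Mixed measurements}

Suppose that the factors have at most two elements and that $\alpha_v=\alpha$. If $e_1$ edges join two continuous variables, then
\[
r_n\asymp e_1\,n^{-\alpha/(\alpha+1)}+p_1\,n^{-2\alpha/(2\alpha+1)}+p_2/n .
\]
With a bounded number of continuous variables, the whole joint distribution can be estimated consistently when $p_2\le n^{1-\delta}$, for any $\delta>0$.

As a second illustration, consider a panel version of the data of \citet{CD}. Income and a murder count are recorded in $n$ independent communities for $T$ years, and the latent pairs form a Markov chain satisfying $(i)$--$(iv)$. A potential has at most two continuous arguments, so $r_n\asymp Tn^{-\alpha/(\alpha+1)}$. This is the rate for a Markov chain of incomes alone, although the observed process need not be Markov of any order. If income is not recorded, then $r_n\asymp T/n$.

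\subsection{Categorical measurements}

Table~\ref{tab} evaluates \eqref{eq:kappa} on three graphs. On the grid $\{1,\dots,m\}^d$ we use $|B(v,L)|\asymp\min(L,m)^d$. On a complete binary tree we use $\min(p,2^{\lfloor L/2\rfloor})\le|B(v,L)|\le3^{L+1}$. Even on a chain, uniformly consistent estimation is impossible when $p=n/(\log n)^K$, however large the constant $K$ is.

\begin{table}[ht]
\centering
\caption{Minimax risk for categorical data with $p\ge\log n$. The risks are truncated at a constant.}\label{tab}
\begin{tabular}{ll}
\hline
Latent graph & $R_n$\\
\hline
Chain & $(p/n)\exp\{\Theta(\sqrt{\log n})\}$\\
Grid of dimension $d$ & $(p/n)\exp\{\Theta((\log n)^{d/(d+1)})\}$\\
Complete binary tree & $(p/n)\exp\{\Theta(\log n/\log\log n)\}$\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Proofs}

Throughout, $n\ge n_0$. We write $x$ for the continuous coordinates of $y^*$ and $t$ for the others, and $t_S=(t_u)_{u\in S\cap V_2}$.

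\begin{proof}[Proof of Lemma~\ref{lem:post}]
Let $\Lambda_i$ be the likelihood ratio of $f_i$ to $f_0$ on the sample. Put $Z=\sum_i\omega_i\Lambda_i$, $\rho_i=\omega_i\Lambda_i/Z$ and $h_i=d_H(f_0,f_i)$. Since $E\sqrt{\Lambda_i}\le e^{-nh_i^2/2}$, the variable $G=\sum_i\sqrt{\omega_i\Lambda_i}\,e^{nh_i^2/2}$ has mean at most one. From $\sqrt{\rho_i}\ge\rho_i$ and Jensen's inequality, $G\ge\sqrt Z\exp(n\sum_i\rho_ih_i^2/2)$. Hence $n\sum_i\rho_ih_i^2\le2\log G-\log(\omega_j\Lambda_j)$ for every $j$. Taking expectations gives the result.
\end{proof}

Both upper bounds use a quadrature lemma. Let $I\subset V$ be nonempty, let $2\le L\le\log n$ and put $U=B(I,L)$. An \emph{environment} of $I$ consists of probability measures $\mu_u$ for the discrete $u\in U\setminus I$, and positive Borel functions $\chi_e(t_e)$ for $e\in\E(U)$ with $\sup\chi_e\le16D^2\inf\chi_e$. It defines
\[
H(t_I,t_{U^c})=\int\prod_{e\in\E(U)}\chi_e(t_e)\prod_{u\in(U\setminus I)\cap V_2}\mu_u(dt_u).
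\]

\begin{lemma}\label{lem:quad}
Given $Q$ environments and a probability measure $\pi$ for $t_I$, there is a probability measure $\pi'$ with at most $m=Q\exp\{C(|U|+\log n)/L\}$ atoms such that
\[
e^{-1/n}\le\frac{\int H(t_I,t_{U^c})\,\pi'(dt_I)}{\int H(t_I,t_{U^c})\,\pi(dt_I)}\le e^{1/n}
\]
for all these environments and all $t_{U^c}$. The atoms can be taken in any set of $\pi$-measure one. Their masses can be taken to be multiples of $1/N$, for any integer $N\ge mnC^{|U|}$.
\end{lemma}

\begin{proof}
Fix an environment and rescale so that $\sup\chi_e=1$. Then $h_0\le H\le1$, where $h_0=(16D^2)^{-D|U|}$. Let $S_l$ be the set of variables at distance $l$ from $I$. A factor at distance $l$ from $I$ is contained in $S_l\cup S_{l+1}$. Let $K_l(t_{S_l},t_{S_{l+1}})\le1$ be the product of the $\chi_e$ over these factors. For $l<L$, let $T_l$ be the operator that multiplies by $K_l$ and integrates out $t_{S_{l+1}}$. An empty set of coordinates is read as a one-point space. Then
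\[
H(\cdot,t_{U^c})=T_0\,T\,K_L(\cdot,t_{S_{L+1}}),\qquad T=T_1\cdots T_{L-1}.
\]
The operator $T_0$ has norm at most one from $L_2$ to the bounded functions with the sup norm. Each of $T_1,\dots,T_{L-1}$ has Hilbert--Schmidt norm at most one. By the inequality of arithmetic and geometric means, its singular values satisfy $\prod_{i\le r}s_i(T_l)\le r^{-r/2}$. The inequality $\prod_{i\le r}s_i(AA')\le\prod_{i\le r}s_i(A)s_i(A')$ for compact operators \citep{Horn} now gives $s_r(T)\le r^{-(L-1)/2}$.

Choose the least $r$ with $r^{-(L-1)/2}\le h_0/(8n)$. Then all the functions $H(\cdot,t_{U^c})$ are uniformly within $h_0/(8n)$ of one linear space of bounded Borel functions, of dimension at most $r$.

The integrals of $k$ integrable functions under a probability measure are reproduced by a probability measure with at most $k+1$ atoms, which can be placed in any set of full measure \citep{Ric}. Apply this to bases of the $Q$ spaces. The new measure has at most $Qr+1\le m$ atoms, and each integral of $H$ changes by at most $h_0/(4n)$. Rounding the masses to multiples of $1/N$, keeping their sum, adds at most $m/N\le h_0/(4n)$. The relative error is therefore at most $1/(2n)$.
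\end{proof}

In every application below $|U|\le C\log n$ and $Q\le n^C$, so we fix an integer $N\le n^C$ that serves for all of them.

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:main}]
Since $r_n\ge p/n$ and $d_H^2\le2$, we may assume $p\le n$. Rounding each $\alpha_v$ down to a multiple of $1/(Dn)$ enlarges the class and changes $r_n$ by a bounded factor, so we may also assume $(\E,\alpha)\in\mathcal I_{n,D}$. Lemma~\ref{lem:post} and \eqref{eq:prior} with $m=n$ give
\begin{equation}\label{eq:reduce}
R_n(\Pi)\le2\epsilon_n^2(\mathcal F)+Cp\log n/n .
\end{equation}
We show that $\epsilon_n^2(\mathcal F)\le n^{C/\log\log n}r_n$. Fix $f_0\in\mathcal F$, with latent density $f_0^*$. We modify it in five steps, keeping track of the divergence from $f_0$, and then count the possible results.

\medskip\noindent\emph{Step 1: expansion in the continuous arguments.}
For $v\in V_1$ and $j\ge0$, let $\mathcal S_{v,j}$ be the space of piecewise polynomials of degree at most $D$ on $2^{\lceil(j+j_0)/\alpha_v\rceil}$ equal intervals. The constant $j_0$ is fixed below. The $L_2$ projection $P_{v,j}$ onto $\mathcal S_{v,j}$ is bounded in the sup norm. By Taylor's theorem its uniform error is at most $C2^{-j-j_0}$ times the $\alpha_v$-H\"older norm.

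Let $P_{e,j}$ be the product of the $P_{v,j}$ over $v\in e\cap V_1$, or the identity if there is no such $v$. By telescoping, $P_{e,j}\psi_e-\psi_e$ is a sum of one term for each $v\in e\cap V_1$. The term of $v$ is bounded by $C2^{-j-j_0}$ and is orthogonal to $\mathcal S_{v,j}$ as a function of $x_v$. Put
\[
J_e=\Big\lceil\frac{\log_2n}{2+d_e}\Big\rceil\le\log n,\qquad\eta_e=2^{-J_e},\qquad\bar\psi_e=P_{e,J_e}\psi_e ,
\]
so that
\begin{equation}\label{eq:balance}
\sum_e\eta_e^2\le r_n,\qquad\sum_e2^{d_eJ_e}\le Cnr_n .
\end{equation}
We have $\bar\psi_e=\sum_{j=0}^{J_e}\psi_{e,j}$, where
\[
\psi_{e,0}=P_{e,0}\psi_e-\sum_{j=1}^{J_e}\frac{2^{-j}}{4D},\qquad
\psi_{e,j}=(P_{e,j}-P_{e,j-1})\psi_e+\frac{2^{-j}}{4D}\quad(j\ge1).
\]

Let $\mathcal B_{e,j}$ be the tensor product Bernstein basis of $\bigotimes_{v\in e\cap V_1}\mathcal S_{v,j}$, taken box by box. Its elements are nonnegative and sum to one. On each box, the coefficients of a function are bounded by $C$ times its sup norm there. Write $\psi_{e,j}=\sum_{b\in\mathcal B_{e,j}}\psi_{e,j,b}(t_e)\,b(x)$. For $j\ge1$ the first term of $\psi_{e,j}$ is $O(2^{-j-j_0})$. For fixed $t_e$, the function $P_{e,0}\psi_e$ is on each box within $o(1)$ of a constant in $[1/D,D]$, uniformly as $j_0\to\infty$. We can therefore fix $j_0=j_0(D)$ so that
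\begin{equation}\label{eq:two}
2^{-j}/(8D)\le\psi_{e,j,b}\le2D\,2^{-j},\qquad|\mathcal B_{e,j}|\le C2^{jd_e}.
\end{equation}
The two-sided bound also holds for $\psi_{e,j}$, and $c\le\bar\psi_e\le C$.

Let $\bar f^*\propto\prod_e\bar\psi_e$, and write $E_0$ and $\bar E$ for expectations under $f_0^*$ and $\bar f^*$. The normalizing constants cancel in
\[
d_{KL}(f_0^*,\bar f^*)+d_{KL}(\bar f^*,f_0^*)=\sum_e(\bar E-E_0)\log(\bar\psi_e/\psi_e).
\]
Here $\log(\bar\psi_e/\psi_e)=\sum_v\Delta_{e,v}/\psi_e+O(\eta_e^2)$, where the $\Delta_{e,v}=O(\eta_e)$ are the telescoping terms for $j=J_e$. Let $\gamma$ and $\bar\gamma$ be the conditional densities of $x_v$ given all other latent coordinates under the two laws. The function $\gamma/\psi_e$ has bounded $\alpha_v$-H\"older norm, so it is within $C\eta_e$ of $\mathcal S_{v,J_e}$. Orthogonality gives $|\int\Delta_{e,v}\gamma/\psi_e\,dx_v|\le C\eta_e^2$. Also $|\bar\gamma-\gamma|\le C\sum_{e'\ni v}\eta_{e'}$. Consequently
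\[
d_{KL}(f_0^*,\bar f^*)\le C\sum_{e\cap e'\ne\emptyset}\eta_e\eta_{e'}\le Cr_n ,
\]
and the rounding \eqref{eq:round} does not increase this divergence.

\medskip\noindent\emph{Step 2: counts and cell masses.}
Let $q=\lceil(2\log n)^D\rceil$ and $z_v=\min(y_v,q)$. Extend any density of $(x,z)$ to a density of $y$ as follows. When $z_v=q$, draw $y_v\ge q$ independently, with probabilities proportional to $2^{-y_v}$. The marginal densities of $f_0^*$ are bounded by $C$. By the chain rule and $(iv)$, the extension adds at most
\[
\sum_{v\in V_2}E_0(y_v-q+1)_+\le Cp\sum_{l\ge q}\exp(-l^{1/D})\le Cp/n
\]
to the divergence. So we work with $(x,z)$, and merge the cells numbered $q$ and above.

Let $\lambda_{v,k}$ be the uniform distribution on cell $k$ of variable $v$, or on $[0,1]$ if that cell is null. Let $w_{v,k}$ be the measure of the cell, rounded up to a positive multiple of $n^{-2}$. A \emph{label} of the factor $e$ is a pair $a_e=(j_e,b_e)$, with \emph{level} $0\le j_e\le J_e$ and $b_e\in\mathcal B_{e,j_e}$. Define
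\begin{align}
F(x,z)&=\prod_{v\in V_2}w_{v,z_v}\sum_aW(a,z)\prod_eb_e(x),\notag\\
W(a,z)&=\int\prod_e\psi_{e,a_e}(t_e)\prod_{v\in V_2}\mu_v(dt_v),\label{eq:W}
\end{align}
with $\mu_v=\lambda_{v,z_v}$. With exact cell masses, $F$ is proportional to the rounding of $\bar f^*$. Rounding the masses up increases $F$ pointwise. It adds mass at most $(q+1)/n^2$ in each coordinate, and $\prod_e\bar\psi_e$ varies by a bounded factor in any one coordinate. Hence $\int F$ grows by a factor of at most $(1+C/n)^p$, and the divergence from the truth to $F/\int F$ is still at most $Cr_n$.

In the remaining steps we change the measures $\mu_v$ in \eqref{eq:W}, in a way that depends on the levels ${\bf j}=(j_e)$. Take $L=\lfloor c\log\log n\rfloor$, with $c$ so small that
\[
D^{2(2L+3)}\le(\log n)^{1/20},\qquad\text{and put}\quad s=(\log n)^{9/10},\quad M=(\log n)^{1/5}.
\]
Let $X$ be the union of the factors with $j_e>s$. The \emph{clusters} of $\bf j$ are the connected components of $B(X,2L+1)$. Call a set $S\subset V$ \emph{heavy} if
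\[
\sum_{e\in\E(S)}j_e>\min_{e\in\E(S)}J_e ,
\]
and \emph{light} otherwise.

A cluster is a connected union of connected sets $B(e,2L+1)$ with $j_e>s$, each of size at most $D(\log n)^{1/20}$. Any union of more than $(\log n)^{1/10}$ of them is heavy. Two facts follow. A light cluster has at most $M$ elements. Every element of a heavy cluster lies in a connected heavy set with at most $M$ elements, obtained by adding the sets $B(e,2L+1)$ one at a time. Note also that a variable lies in at most $C^M$ connected sets of size at most $M$, since each is the range of a walk of length at most $2M$ starting from it.

\medskip\noindent\emph{Step 3: heavy clusters.}
Draw independent points $\tau_{v,k}\sim\lambda_{v,k}$. Take the variables $v\in V_2$ one at a time. In all terms for which $v$ lies in a heavy cluster, replace $\mu_v$ by the point mass at $\tau_{v,z_v}$. We claim that at every stage, and for every $(x,z)$, these terms make up a fraction of $F(x,z)$ of at most
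\begin{equation}\label{eq:share}
\delta_v=e^{C\sqrt{\log n}}\max_{e\in\E(B(v,M))}\eta_e\le\frac14 .
\end{equation}

Let $F_{\bf j}(x,z)$ be the sum of the terms with levels $\bf j$. It is $\prod_vw_{v,z_v}$ times the integral of $\prod_e\psi_{e,j_e}$. Suppose that $S\ni v$ is connected and heavy, with $|S|\le M$. Obtain ${\bf j}'$ from $\bf j$ by setting the levels in $\E(S)$ to zero. Let $S'$ be the set of variables whose measures differ between $\bf j$ and ${\bf j}'$. We bound its size using three facts.
\begin{itemize}
\item A variable that lies in a cluster of $\bf j$ but in no cluster of ${\bf j}'$ belongs to $B(S,2L+2)$.
\item Hence a cluster of ${\bf j}'$ that misses $B(S,2L+3)$ is also a cluster of $\bf j$, with the same levels.
\item A heavy cluster of ${\bf j}'$ is contained in a heavy cluster of $\bf j$.
\end{itemize}
So each element of $S'$ lies in $B(S,2L+3)$, or in a light cluster of ${\bf j}'$ that meets this set. Therefore $|S\cup S'|\le M^2(\log n)^{1/20}\le\sqrt{\log n}$.

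Apply \eqref{eq:two} to the factors that meet $S\cup S'$. The other factors do not involve $t_{S'}$, and all the $\mu_u$ are probability measures. This gives
\[
F_{\bf j}\le C^{\sqrt{\log n}}\;2^{-\sum_{e\in\E(S)}j_e}F_{{\bf j}'}\le C^{\sqrt{\log n}}\max_{e\in\E(S)}\eta_e\;F_{{\bf j}'} .
\]
There are at most $C^M$ choices of $S$. Given $S$, at most $(1+\log n)^{DM}$ arrays $\bf j$ lead to the same ${\bf j}'$. Summing proves the claim. The last inequality in \eqref{eq:share} holds because $\eta_e\le n^{-1/(2+D^2)}$.

The replacement at $v$ leaves all other terms unchanged. By the claim, applied before and after it, it multiplies $F(x,z)$ by $1+\xi_v$ with $|\xi_v|\le2\delta_v$. Since $F$ is linear in each $\mu_v$, the conditional mean of $\xi_v$ given the earlier draws is zero. Let $F'$ be the result of all the replacements. The inequality $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$ and Jensen's inequality give
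\[
E\log\frac{F(x,z)}{F'(x,z)}\le4\sum_v\delta_v^2,\qquad E\log\frac{\int F'}{\int F}\le0 .
\]
Each factor is within distance $M$ of at most $C^M$ variables. By \eqref{eq:balance}, the expected increase in divergence is thus at most $e^{C\sqrt{\log n}}r_n$. Fix points $\tau_{v,k}$ for which the increase is no larger.

\medskip\noindent\emph{Step 4: quiet variables.}
Call $v\in V_2$ \emph{quiet} for $\bf j$ if it lies neither in $B(X,L)$ nor in a heavy cluster. Take the variables one at a time again. In all terms for which $v$ is quiet, we replace $\lambda_{v,z_v}$ by an atomic measure $\nu_{v,z_v}$, chosen as follows.

In these terms, every factor that meets $B(v,L)$ has level at most $s$, and so has at most $2^{Cs}$ possible labels. Every other discrete variable of $B(v,L)$ carries one of at most $3(q+1)$ measures, all already defined. The terms therefore present at most $\exp\{C(\log n)^{19/20}\}$ environments of $\{v\}$. Let $\nu_{v,k}$ be given by Lemma~\ref{lem:quad} for these environments and $\pi=\lambda_{v,k}$. It has at most $n^{C/L}$ atoms. After all the replacements, each $\log W(a,z)$ has changed by at most $p/n$.

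\medskip\noindent\emph{Step 5: light clusters.}
The only variables that still carry a measure $\lambda_{v,k}$ lie in the cores $K_0=K\cap B(X,L)$ of light clusters $K$. For such a cluster put $I=B(K_0,1)$. Then $B(I,L)=K$, and the discrete variables of $K\setminus K_0$ are quiet. Write
\[
\prod_{e\in\E(K_0)}\psi_{e,a_e}(t_e)\prod_{u\in I\cap V_2}\mu_u(dt_u)=\zeta\,\pi(dt_I),
\]
where $\pi$ is a probability measure. Since $K$ is light, \eqref{eq:two} gives $|\log\zeta|\le C\log n$.

Apply Lemma~\ref{lem:quad} to $\pi$ with one environment. It has the current measures on $K\setminus I$, with $\chi_e=1$ for $e\in\E(K_0)$ and $\chi_e=\psi_{e,a_e}$ otherwise. We obtain a measure $\pi'$ with at most $n^{C/L}$ atoms, whose coordinates in $I\setminus K_0$ are atoms of the measures $\nu_{u,z_u}$. Their coordinates in $K_0$ appear in no remaining factor and can be discarded.

This construction depends only on the \emph{type} of the cluster, by which we mean $K$, the labels on $\E(K)$ and the values $z_K$. Make one choice of $\pi'$ for each type. No factor meets two clusters, so the integrals over different clusters factorize given the variables outside them. Replacing $\pi$ by $\pi'$ in all light clusters therefore changes $\log W(a,z)$ by at most $p/n$.

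The remaining functions $\psi_{e,a_e}$ are now evaluated only at the points $\tau_{v,k}$ and the atoms of the $\nu_{v,k}$. Round the logarithms of these values, and each $\log\zeta$, to multiples of $1/n$. Altogether, Steps 4 and 5 change $\log F$ by at most $Cp/n$ uniformly. The final density is at divergence at most $e^{C\sqrt{\log n}}r_n$ from $f_0$.

\medskip\noindent\emph{Counting.}
The locations of the atoms no longer matter, so number the atoms of each variable. Given $n$, $D$, $\E$ and $\alpha$, the final density is determined by the following entries, each with at most $n^C$ possible values.
\begin{itemize}
\item The $w_{v,k}$ and the masses of the $\nu_{v,k}$. These are at most $pn^{C/L}$ entries.
\item For each factor $e$, its value for every label and every tuple of atoms. These are at most $n^{C/L}2^{d_eJ_e}$ entries.
\item For each type, the number $\zeta$, the masses of $\pi'$, and the numbers of the atoms that make up its support points. These are at most $n^{C/L}$ entries.
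\end{itemize}
To count the types, fix $K$ and let $e\in\E(K)$ maximize $d_e$. Since $K$ is light, $\sum_{e'\in\E(K)}d_{e'}j_{e'}\le d_eJ_e$. By \eqref{eq:two}, there are at most
\[
(q+1)^M(C\log n)^{DM}\,2^{d_eJ_e}
\]
types with this $K$. Each $e$ arises from at most $C^M$ sets $K$. By \eqref{eq:balance}, the total number of entries is at most $n^{C/L}\,nr_n$. As $f_0$ ranges over $\mathcal F$, the final densities therefore form a set $\mathcal N$ with $\log|\mathcal N|\le n^{C/L}\,nr_n$. Together with \eqref{eq:reduce}, this completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{theo:cat} and Example~\ref{ex:prior}]
Again we may assume $p\le n$. Round up the cell masses as in Step 2, keeping the original potentials. Take the variables one at a time. For each $k$, replace $\lambda_{v,k}$ using Lemma~\ref{lem:quad}, with $I=\{v\}$ and the value of $L$ that attains \eqref{eq:kappa}. There is one environment for each value of $y$ on $B(v,L)$, so $Q\le D^{|B(v,L)|}$. The new measures have at most $e^{C\kappa_n(v)}$ atoms, and the total divergence is at most $Cp/n$.

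The result is a finite-state hidden field, whose states at $v$ are the pairs formed by a level and an atom of positive mass. Absorb the masses into the tables of the singleton factors. The number of table entries is at most
\[
\sum_e\prod_{v\in e}De^{C\kappa_n(v)}\le\sum_ve^{C'\kappa_n(v)},
\]
and each entry lies in $[n^{-C},C]$. Rescale and round them to integers not exceeding $n^C$, with relative error at most $1/n$. This adds $Cp/n$ to the divergence. Now \eqref{eq:reduce} gives the bound for $\Pi$, and Lemma~\ref{lem:post} gives it for the prior of Example~\ref{ex:prior}.
\end{proof}

The lower bounds need two more lemmas. The first is a product form of Assouad's argument. The second shows that a small latent tree can produce every table that is sufficiently close to uniform.

\begin{lemma}\label{lem:assouad}
Suppose that for each $\sigma\in\{-1,1\}^m$ the class contains the following law $f_\sigma$. The variables form fixed independent groups. Each group has density $1+\sum_i\sigma_ig_i$ with respect to a fixed probability measure, where each index $i$ belongs to one group. Within a group the $g_i$ have disjoint supports and mean zero, with $|g_i|\le1$ and $c_1/n\le\|g_i\|_2^2\le1/(4n)$. Then $R_n\ge c\min(1,m/n)$, where $c$ depends only on $c_1$.
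\end{lemma}

\begin{proof}
By fixing some signs we may assume $m\le n$. Within a group, each sign on which $\sigma$ and $\sigma'$ differ contributes $\int\{2-2(1-g_i^2)^{1/2}\}$ to $d_H^2$. This lies between $\|g_i\|_2^2$ and $2\|g_i\|_2^2$. Since $1-d_H^2/2$ is multiplicative over groups, $d_H^2(f_\sigma,f_{\sigma'})$ is at least $c/n$ times the Hamming distance. If $\sigma$ and $\sigma'$ differ in one sign, the laws of the samples have $d_H^2\le1/2$, and so total variation distance at most $\rho=2^{-1/2}$. Under this condition, every estimator of $\sigma$ has worst-case expected Hamming error at least $m(1-\rho)/2$ \citep[Theorem 2.12]{Tsy}. Apply this to the $\sigma$ for which $f_\sigma$ is closest to $\hat f$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $T$ be a rooted tree with $k$ vertices, depth $\ell$ and degrees at most $D^2$. Fix an integer $\beta\ge0$ and $\varepsilon\in(0,1)$. There is $C=C(D,\beta,\varepsilon)$ with the following property. If $\gamma:\{0,1\}^T\to\mathbb R$ sums to zero and $|\gamma|\le e^{-Ck(\ell+1)}$, then $2^{-k}(1+\gamma)$ is obtained by thresholding at $1/2$ a density on $[0,1]^T$ that is a product of a root potential and edge potentials. Each potential is within $\varepsilon$ of the constant one, together with its derivatives up to order $\beta$.
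\end{lemma}

\begin{proof}
Let $T_u$ be the subtree rooted at $u$. Read the first $|T_u|$ binary digits of $t_u$ as a word $w_u\in\{0,1\}^{T_u}$, with the first digit indexed by $u$, so that $y_u=w_u(u)$. Let $\xi_u$ be the fractional part of $2^{|T_u|}t_u$. Take a smooth function $\varphi$ with values in $[0,1]$, with compact support in $(0,1)$, and equal to one on $[1/4,3/4]$. For the root $o$, and for each parent $v$ with child $u$, put
\begin{align*}
\psi_o&=1+\varphi(\xi_o)\,\theta(w_o),\\
\psi_{vu}&=1+\rho_{vu}\big(2^{|T_u|}1\{w_u=w_v|_{T_u}\}-1\big),\qquad
\rho_{vu}=e^{-C_1|T_v|}\varphi(\xi_v)\varphi(\xi_u),
\end{align*}
where $\theta$ sums to zero and $|\theta|\le e^{-C_1k}$. The derivatives of $\psi_{vu}-1$ up to order $\beta$ are $O(2^{(\beta+1)|T_v|}e^{-C_1|T_v|})$, and likewise for $\psi_o-1$. So the potentials are as required if $C_1$ is large.

Their product is the density of the following scheme. The $\xi_u$ are independent and uniform. Given them, $w_o$ has probabilities $2^{-k}\psi_o$. Each child copies its part of its parent's word with probability $\rho_{vu}$, and otherwise draws a fresh uniform word.

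For nonempty $S\subset T$, let $\phi_S(y)=(-1)^{\sum_{u\in S}y_u}$ and $\hat\theta(S)=2^{-k}\sum_w\theta(w)\phi_S(w)$. If a copy fails on a path from $o$ to $S$, then some $y_u$ with $u\in S$ is a fair bit independent of the others. Otherwise $y$ agrees with $w_o$ on $S$. Hence
\[
E\phi_S(y)=\lambda_S\,\hat\theta(S),\qquad
\lambda_S=E\Big\{\varphi(\xi_o)\prod_{vu:\,T_u\cap S\ne\emptyset}\rho_{vu}\Big\}.
\]
Since $\sum_v|T_v|\le k(\ell+1)$, we have $\lambda_S\ge2^{-k}e^{-C_1D^2k(\ell+1)}$. Choose $\hat\theta(S)=\hat\gamma(S)/\lambda_S$. Then $y$ has the required law, and $|\theta|\le2^k\max|\gamma|/\min_S\lambda_S\le e^{-C_1k}$ when $C$ is large.
\end{proof}

In both lower bounds, all discrete variables are thresholded at $1/2$ and all unspecified potentials equal one.

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:main}]
Each factor meets fewer than $D^2$ others. Greedy coloring therefore gives pairwise disjoint factors whose terms in $r_n$ sum to at least $r_n/D^2$. Let $e$ be one of them, and put $\eta=n^{-1/(2+d_e)}$.

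If $d_e>0$, divide each coordinate $v\in e\cap V_1$ into $m_v=\lceil\eta^{-1/\alpha_v}\rceil$ equal intervals. On the box with index $i$ put
\[
g_i(x)=c\,\eta\prod_{v\in e\cap V_1}\phi(m_vx_v-i_v),
\]
where $\phi\ne0$ is a fixed smooth function with mean zero and compact support in $(0,1)$. The number of boxes is of order $\eta^{-d_e}=n\eta^2$, and $\|g_i\|_2^2\asymp1/n$. For small $c$ we have $\|g_i\|_2^2\le1/(4n)$, and $\psi_e=1+\sum_i\sigma_ig_i$ satisfies $(ii)$ and $(iii)$.

If $d_e=0$, then $n\eta^2=1$. Use one sign, with $g_i=\pm(4n)^{-1/2}$ on the two cells of one variable in $e$. In total there are at least $cnr_n$ signs, and Lemma~\ref{lem:assouad} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{theo:cat}]
Put $k_v=\lceil a\kappa_n(v)\rceil$, where $a\le1/3$ is a small constant. Taking $L=\lfloor\log n\rfloor$ in \eqref{eq:kappa} shows that $|B(v,\lfloor\log n\rfloor)|\ge k_v$. Let $T^v$ be the tree formed by the first $k_v$ vertices of a breadth-first search from $v$, and let $\ell_v\le\log n$ be its depth.

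If $\ell_v\ge3$, then $|B(v,\ell_v-1)|\le k_v-1<\kappa_n(v)/3$. So \eqref{eq:kappa} gives $\ell_v-1\le3\log n/\{2\kappa_n(v)\}$. Also $k_v\le2a\kappa_n(v)$ in this case, and hence
\begin{equation}\label{eq:depth}
k_v(\ell_v+1)\le6a\log n .
\end{equation}
If $\ell_v\le2$, then $k_v\le D^4$, and \eqref{eq:depth} holds for large $n$.

Go through the trees in decreasing order of size, and keep each one that is disjoint from those already kept. Assign each variable $u$ to a kept $v$ such that $T^u$ meets $T^v$ and $k_u\le k_v$. We bound the number of variables assigned to $v$. Write $k=k_v$ and fix $w\in T^v$. If $w\in T^u$ is at distance $j$ from $u$ and $k_u\le k$, then $j<k$ and $|B(u,j)|\le D^2k$.

Let $N_j$ be the number of $u$ at distance $j$ from $w$ with $|B(u,j)|\le D^2k$. For such a $u$, let $u'$ be the vertex at distance $j'=\lceil j/2\rceil$ from $w$ on a shortest path to $u$. Then $u\in B(u',j')\subset B(u,j)$, so $N_j\le D^2k\,N_{j'}$. Since $N_0,N_1\le D^2$, we get $N_j\le(D^2k)^{2+\log_2k}$ for $j<k$. Thus at most $k^2(D^2k)^{2+\log_2k}\le C2^{k/2}$ variables are assigned to $v$, and
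\begin{equation}\label{eq:pack}
\sum_{v\text{ kept}}2^{k_v}\ge c\sum_{u\in V}2^{k_u/2}\ge c\sum_{u\in V}e^{c\kappa_n(u)} .
\end{equation}

On a kept tree with $k$ vertices, divide the $2^k$ cells of the table into pairs. Let $g_i$ take the values $\pm\{2^k/(8n)\}^{1/2}$ on the $i$th pair and zero elsewhere. Then $\|g_i\|_2^2=1/(4n)$ under the uniform law. If $a$ is small, \eqref{eq:depth} shows that Lemma~\ref{lem:tree} applies to $\gamma=\sum_i\sigma_ig_i$ for every $\sigma$.

Assign each tree edge to a factor that contains it, and each root potential to the singleton of its root. A factor receives at most $D$ potentials. For small $\varepsilon$ their product satisfies $(ii)$ and has derivatives up to order $\beta$ bounded by $D$. The kept trees are disjoint, so they form independent groups. Lemma~\ref{lem:assouad} with $m=\sum_{v\text{ kept}}2^{k_v-1}$, together with \eqref{eq:pack}, completes the proof.
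\end{proof}

\end{document}
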